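# How Large Can a Linear Family of RLT-Solvable Quadratic Assignment Problems Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearizable instances of the quadratic assignment problem (qap) are defined by linear equations in the cost coefficients, and each is solved by the continuous relaxation of the level-1 reformulation-linearization technique (RLT) form. For $n$ facilities they form a linear space of dimension $(2+o(1))n^3$, within a space of instances of dimension about $n^4/2$. We show that, as $n\to\infty$, the largest linear space consisting entirely of instances solved by this relaxation has dimension $(3+o(1))n^3$. The leading constant is attained by adding to the linearizable instances all interactions of a single facility. If the relaxation may overestimate the improvement over an average assignment by a factor $\alpha$, where $1\le\alpha\le\sqrt n$, then the largest dimension has order exactly $\alpha^2n^3$. For exact solution by any fixed higher level of the RLT, the order remains $n^3$.

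## 1 Introduction

The quadratic assignment problem (qap) of size $n$ is

$$\text{P: minimize}\left\{\sum_k\sum_\ell c_{k\ell}x_{k\ell}+\sum_i\sum_j\sum_{k>i}\sum_{\ell\ne j}C_{ijk\ell}x_{ij}x_{k\ell}:\ \boldsymbol x\in X,\ \boldsymbol x\text{ binary}\right\},$$

where $X$ is the set of $n\times n$ doubly stochastic matrices, and $x_{ij}=1$ means that facility $i$ occupies location $j$. We assume $n\ge4$. Each product of variables is listed once, so an instance is a real vector $(\boldsymbol c,\boldsymbol C)$ with $n^2+n^2(n-1)^2/2$ entries.

Because the qap is NP-hard, much attention has gone to cost structures that make it easy. An instance is *linearizable* if its objective agrees with an affine function of $\boldsymbol x$ at every feasible solution. Sufficient conditions appear in [7], and a characterization with a recognition algorithm in [11]. The works [2, 15] connect this subject to the level-1 RLT form of [1]. Call an instance *solvable* if the continuous relaxation of that form has a binary optimal solution. The dissertation [15] shows that an instance is linearizable precisely when the relaxation stays bounded after its product variables are allowed to be negative. It also shows that every linearizable instance is solvable, and that the converse fails.

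Further solvable classes are identified in [16]. Exactness conditions are studied in [13] for RLT relaxations of continuous quadratic programs, and in [3] for a semidefinite relaxation of the qap. In the other direction, linear programming bounds for the qap are known to be weak when the costs are independent and random [5].

The decomposition conditions examined in [7, 15] are systems of linear equations in the costs, and [15] compares them by the richness of the families they define. This suggests a question: how rich can *any* such family be? Define a *linear family* to be a linear subspace of instances, and let $D(n)$ be the largest dimension of a linear family whose members are all solvable. The solvable instances have nonempty interior, so counting dimensions gives no useful bound. We know of no earlier upper bound on $D(n)$ of order below $n^4$.

Our main contribution is that

$$D(n)=(3+o(1))\,n^3 .$$

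The linearizable instances account for $(2+o(1))n^3$ of these dimensions. Thus no system of linear equations that guarantees solvability can leave asymptotically more than one and a half times as many degrees of freedom as linearizability does. The bound assumes nothing about the family. In particular, the family need not be sparse or symmetric, and it need not allow arbitrary linear costs.

The paper is organized as follows. Section 2 recalls the level-1 RLT form and outlines the argument. Section 3 gives a solvable family of dimension $(3-o(1))n^3$, and Section 4 proves the matching upper bound. Section 5 treats approximate solvability and higher levels. Section 6 concludes.

## 2 Level-1 RLT and Overview of Approach

### 2.1 Level-1 RLT Form

A *cell* is a facility-location pair $a=(i,j)$. A *product* is an unordered pair $e=\{(i,j),(k,\ell)\}$ with $i\ne k$ and $j\neq\ell$, and $E$ is the set of products. We write $y_e=y_{ijk\ell}=y_{k\ell ij}$, and likewise for $\boldsymbol C$.

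Fix a cell $a$ and a facility not used by $a$. The $n-1$ products pairing $a$ with a cell of that facility form a *line* with *root* $a$. A location not used by $a$ defines a line in the same way. There are $2n^2(n-1)$ lines. For a line $L$, let $a(L)$ be its root and let $y(L)=\sum_{e\in L}y_e$. The continuous relaxation of the level-1 RLT form minimizes $\boldsymbol c\cdot\boldsymbol x+\boldsymbol C\cdot\boldsymbol y$ over

$$Q=\{(\boldsymbol x,\boldsymbol y):\ \boldsymbol x\in X,\ \ \boldsymbol y\ge\boldsymbol 0,\ \ y(L)=x_{a(L)}\text{ for every line }L\}.\tag{1}$$

Each permutation $\sigma$ gives a binary point $(\boldsymbol x^\sigma,\boldsymbol y^\sigma)\in Q$. The average of these points is $(\bar{\boldsymbol x},\bar{\boldsymbol y})$, with $\bar x_a=1/n$ and $\bar y_e=1/(n(n-1))$.

Let

$$R=\{\boldsymbol C\in\mathbb R^E:\ C(L)=0\text{ for every line }L\},$$

and let $\Pi$ be the orthogonal projection onto $R$. We use two results of [15].

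- An instance $(\boldsymbol c,\boldsymbol C)$ is linearizable if and only if $\boldsymbol C$ is a linear combination of incidence vectors of lines, that is, $\boldsymbol C\in R^\perp$ [15, Lemma 3.4].
- The solution set of the equations defining $Q$ has dimension $n+(n-1)^2(n-2)^2/2$ [15, Theorem 3.5]. Subtracting $\dim X=(n-1)^2$ gives $\dim R=n(n-1)(n-2)(n-3)/2+1$.

The family $\mathcal L$ of linearizable instances therefore has

$$\dim\mathcal L=2n^3-4n^2+3n-1 .\tag{2}$$

For $\boldsymbol C\in R$ we have $\boldsymbol C\cdot\bar{\boldsymbol y}=0$. Define

$$\|\boldsymbol C\|=\max_\sigma|\boldsymbol C\cdot\boldsymbol y^\sigma|,\qquad \Gamma(\boldsymbol C)=\max_{(\boldsymbol x,\boldsymbol y)\in Q}|\boldsymbol C\cdot\boldsymbol y| .$$

The first quantity is a norm on $R$, because $\|\boldsymbol C\|=0$ makes $(\boldsymbol 0,\boldsymbol C)$ linearizable and so places $\boldsymbol C$ in $R\cap R^\perp$.

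### 2.2 Roadmap for Bounding the Dimension

Given a linear family $\mathcal U$, let $V(\mathcal U)=\{\boldsymbol C\in R:(\boldsymbol 0,\boldsymbol C)\in\mathcal U\}$. Since $\{\boldsymbol 0\}\times R$ has codimension $\dim\mathcal L$,

$$\dim\mathcal U\le\dim\mathcal L+\dim V(\mathcal U).\tag{3}$$

If every member of $\mathcal U$ is solvable, then applying this to $\boldsymbol C$ and $-\boldsymbol C$ gives $\Gamma(\boldsymbol C)=\|\boldsymbol C\|$ on $V(\mathcal U)$.

We will draw a random normal cost vector from an arbitrary $d$-dimensional subspace of $R$. With a suitable covariance, its best permutation has expected value at most $\sqrt{2dn\ln n}$. We then build a fractional solution with expected value about $(d/n)\sqrt{2\ln n}$. The second quantity overtakes the first when $d$ passes $n^3$.

Comparing a normal average with the number of vertices of a polytope is a classical device [8]. The difficulty here is to construct the fractional solution, with the correct constant, when the costs are correlated in an arbitrary way.

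## 3 A Solvable Family Richer than the Linearizable Instances

Let $\mathcal S$ be the span of $\mathcal L$ and the instances whose nonzero quadratic costs all involve facility 1. The solvability of $\mathcal S$ comes from the known fact that the level-1 RLT captures the disjunction on the location of one facility; see [10, Theorems 8 and 9]. We include the short argument.

**Theorem 1**

Every instance in $\mathcal S$ is solvable, and $\dim\mathcal S=3n^3-9n^2+10n-3$.

**Proof**

Let $(\boldsymbol x,\boldsymbol y)\in Q$. Whenever $x_{1j}>0$, the numbers $y_{1jk\ell}/x_{1j}$ with $k\ne1$ and $\ell\ne j$ form a doubly stochastic matrix. Assign facility 1 to location $j$ with probability $x_{1j}$, and assign the other facilities using a Birkhoff decomposition of that matrix. The resulting random permutation reproduces, in expectation, both $\boldsymbol x$ and every $y_{1jk\ell}$. On $Q$, the objective of an instance in $\mathcal S$ is a linear function of these quantities. Hence some permutation is at least as good as $(\boldsymbol x,\boldsymbol y)$.

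For the dimension, map each instance to its objective function on permutations. The kernel of this map lies in $\mathcal L$, and the image of $\mathcal L$ has dimension $(n-1)^2+1$. The image of $\mathcal S$ consists of all functions that are linear on each of the $n$ classes $\{\sigma:\sigma(1)=j\}$, so it has dimension $n((n-2)^2+1)$. Adding the difference of these two numbers to (2) gives the result. □

## 4 Upper Bound on the Dimension

### 4.1 Restoring the RLT Equations

Our fractional solution will at first satisfy the line equations only approximately. Two lemmas allow it to be corrected. For $\boldsymbol x\in X$ and $e=\{a,b\}$, set

$$\omega_e(\boldsymbol x)=\frac1n\Big(x_a+x_b+\frac1n\Big).$$

**Lemma 1**

For every $\boldsymbol x\in X$ there is a point $(\boldsymbol x',\boldsymbol y')\in Q$ with $y'_e\ge\omega_e(\boldsymbol x)/4$ for all $e$.

**Proof**

Define an affine function of $\boldsymbol x\in X$ by

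$$Y(\boldsymbol x)_{ijk\ell}=\frac{(n-1)(x_{ij}+x_{k\ell})+x_{i\ell}+x_{kj}}{n(n-2)}-\frac1{(n-1)(n-2)} .$$

Summing over $j\ne\ell$, or over $i\ne k$, gives $x_{k\ell}$. Thus $(\boldsymbol x,Y(\boldsymbol x))$ satisfies the line equations. Also $Y(\bar{\boldsymbol x})=\bar{\boldsymbol y}$. Take $\boldsymbol x'=(\boldsymbol x+3\bar{\boldsymbol x})/4$ and $\boldsymbol y'=Y(\boldsymbol x')$. For $n\ge 4$,

$$4y'_e\ge\frac{x_a+x_b}{n}-\frac1{(n-1)(n-2)}+\frac3{n(n-1)}\ge\omega_e(\boldsymbol x).\qquad\square$$

**Lemma 2**

Let $\boldsymbol x\in X$ and $\delta>0$. Suppose $\boldsymbol\zeta\in\mathbb R^E$ satisfies $|\zeta(L)|\le\delta\,(x_{a(L)}+1/n)$ for every line $L$. Then $|(\Pi\boldsymbol\zeta)_e-\zeta_e|\le612\,\delta\,\omega_e(\boldsymbol x)$ for all $e$.

**Proof**

Consider an array $(z_{j\ell})_{j\ne\ell}$ with row sums $r_j$, column sums $s_\ell$ and total $t$. Define

$$(Bz)_{j\ell}=\frac{(n-1)(r_j+s_\ell)+r_\ell+s_j}{n(n-2)}-\frac t{(n-1)(n-2)} .$$

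The array $Bz$ has the same row and column sums as $z$, and it is a function of $j$ plus a function of $\ell$. Therefore $I-B$ is the orthogonal projection onto the arrays with zero row and column sums. Moreover, $B$ commutes with transposition.

Let $B_1$ apply $B$ to the indices $(j,\ell)$ of $\zeta_{ijk\ell}$, and let $B_2$ apply it to $(i,k)$. These maps commute and preserve the symmetry $\zeta_{ijk\ell}=\zeta_{k\ell ij}$. Hence $\Pi=(I-B_2)(I-B_1)$.

For fixed $(i,k)$, the row and column sums above are sums over lines. We have $|r_j|\le\delta(x_{ij}+1/n)$ and $|s_\ell|\le\delta(x_{k\ell}+1/n)$, while $|r_\ell|$, $|s_j|$ and $|t|$ are at most $2\delta$. For $n\ge4$ it follows that

$$|(B_1\boldsymbol\zeta)_e|\le\delta\left[\frac{3(x_{ij}+x_{k\ell})}{2n}+\frac{3+8+16/3}{n^2}\right]\le17\,\delta\,\omega_e(\boldsymbol x).$$

The same bound holds for $B_2\boldsymbol\zeta$.

The sum of $\omega_e(\boldsymbol x)$ over a line $L$ is at most $2(x_{a(L)}+1/n)$. So $B_1\boldsymbol\zeta$ satisfies the hypothesis with $34\delta$ in place of $\delta$, giving $|(B_2B_1\boldsymbol\zeta)_e|\le578\,\delta\,\omega_e(\boldsymbol x)$. Adding the three bounds completes the proof. □

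### 4.2 Choosing a Random Objective

The covariance of the random cost vector comes from a D-optimal design on the permutations. The next lemma is part of the Kiefer-Wolfowitz theorem [12].

**Lemma 3**

Let $V\subseteq R$ have dimension $d\ge1$. There are a probability distribution $\mu$ on permutations and a basis $\boldsymbol C^1,\dots,\boldsymbol C^d$ of $V$ such that the functions $f_t(\sigma)=\boldsymbol C^t\cdot\boldsymbol y^\sigma$ are orthonormal in $L^2(\mu)$, and $\sum_tf_t(\sigma)^2\le d$ for every $\sigma$.

**Proof**

Start with any basis, and write $F(\sigma)=(f_t(\sigma))_{t\le d}$. Choose $\mu$ to maximize the determinant of $\sum_\sigma\mu(\sigma)F(\sigma)F(\sigma)^T$. The maximum is positive because $\|\cdot\|$ is a norm on $R$. Change the basis so that this matrix is the identity.

Mixing $\mu$ with a point mass of weight $\epsilon$ at $\sigma$ gives the determinant $(1-\epsilon)^{d-1}(1-\epsilon+\epsilon|F(\sigma)|^2)$. Its derivative at $\epsilon=0$ is $|F(\sigma)|^2-d$, which cannot be positive. □

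The following lemma lets us treat correlated variables on a line as if they were independent. Throughout, $G$ denotes a standard normal variable.

**Lemma 4**

Let $(h_e)_{e\in L}$ be a centered normal vector with covariance matrix $\Sigma\preceq I$. Let $\psi_e$ be bounded measurable functions with $\mathbb E\psi_e(G)=0$. Define

$$\zeta_e=\phi_e(h_e),\qquad\text{where}\quad\phi_e(t)=\mathbb E\,\psi_e\big(t+\sqrt{1-\operatorname{Var}h_e}\;G\big).\tag{4}$$

1. If $W$ is centered and jointly normal with $\boldsymbol h$, then $\mathbb E[W\zeta_e]=\mathbb E[Wh_e]\;\mathbb E[G\psi_e(G)]$.
2. If $s$ is a real number with $|s\psi_e|\le1$ for all $e$, then $\mathbb E\exp\big(s\sum_e\zeta_e\big)\le\exp\big(s^2\sum_e\mathbb E\psi_e(G)^2\big)$.

**Proof**

Let $\boldsymbol\eta$ be centered normal with covariance $I-\Sigma$, independent of $(\boldsymbol h,W)$. The variables $G_e=h_e+\eta_e$ are independent standard normals, and $\zeta_e=\mathbb E[\psi_e(G_e)\mid\boldsymbol h,W]$.

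The first statement follows from $\mathbb E[W\mid G_e]=\mathbb E[Wh_e]\,G_e$. For the second, Jensen's inequality bounds the left side by $\prod_e\mathbb E\exp(s\psi_e(G))$. Now use $\exp(u)\le1+u+u^2$ for $|u|\le1$. □

### 4.3 Construction of a Fractional Solution

**Theorem 2**

There is a sequence $\epsilon_n=O(\ln\ln n/\ln n)$ such that, for all sufficiently large $n$, every subspace $V\subseteq R$ of dimension $d\ge1$ contains a nonzero $\boldsymbol C$ with

$$\Gamma(\boldsymbol C)\ge(1-\epsilon_n)\sqrt{d/n^3}\;\|\boldsymbol C\| .$$

**Proof**

Let $\alpha$ be the maximum of $\Gamma(\boldsymbol C)/\|\boldsymbol C\|$ over nonzero $\boldsymbol C\in V$, and put $\tau=\ln n$. All requirements below that $n$ be large are independent of $V$. The proof has five parts.

**1. The random objective.** Take $\mu$, $\boldsymbol C^t$ and $f_t$ from Lemma 3. Let $\boldsymbol g$ be a standard normal vector in $\mathbb R^d$, and set $\boldsymbol C=\sum_tg_t\boldsymbol C^t$ and $f=\sum_tg_tf_t$. Each $f(\sigma)$ is centered normal with variance at most $d$. The usual bound on a maximum of normal variables and the Cauchy-Schwarz inequality give, respectively,

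$$\mathbb E\|\boldsymbol C\|\le\sqrt{2d\ln(2\cdot n!)}\le\sqrt{2dn\tau},\qquad\|\boldsymbol C\|\le\sqrt d\,|\boldsymbol g| .\tag{5}$$

Let $(\hat{\boldsymbol x},\hat{\boldsymbol y})\in Q$ be the mean of $(\boldsymbol x^\sigma,\boldsymbol y^\sigma)$ under $\mu$. Define

$$h_e=\frac1{\sqrt{\hat y_e}}\sum_\sigma\mu(\sigma)f(\sigma)\,y^\sigma_e ,$$

with $h_e=0$ if $\hat y_e=0$.

A permutation contains at most one product of any line $L$. Hence the functions $\sigma\mapsto y_e^\sigma/\sqrt{\hat y_e}$, for $e\in L$ with $\hat y_e>0$, are orthonormal in $L^2(\mu)$. By Bessel's inequality applied to $f_1,\dots,f_d$, we have $\operatorname{Var}(\sum_{e\in L}\beta_eh_e)\le\sum_{e\in L}\beta_e^2$ for all real $\beta_e$. So the covariance condition of Lemma 4 holds on every line. In addition,

$$\sum_e\sqrt{\hat y_e}\;C_eh_e=\sum_\sigma\mu(\sigma)f(\sigma)^2=|\boldsymbol g|^2 .\tag{6}$$

**2. The perturbation.** Let $p=\tau^6/n$, define $\lambda$ by $\Pr(G>\lambda)=p$, and let $m=\mathbb E[G\mid G>\lambda]$. The standard normal tail estimates give $\lambda\le m\le\lambda+1/\lambda$ and $2\tau-O(\ln\tau)\le\lambda^2\le2\tau-12\ln\tau$. Thus, for large $n$,

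$$\big(1-O(\ln\tau/\tau)\big)\sqrt{2\tau}\le m\le\sqrt{2\tau}.\tag{7}$$

Put $w_e=\sqrt{\hat y_e\bar y_e}$. Call $e$ *light* if $\hat y_e\le\tau^2\bar y_e$, and *heavy* otherwise. Define

$$\psi_e(t)=\begin{cases}w_e\big(p^{-1}\mathbf 1\{t>\lambda\}-1\big)&\text{if }e\text{ is light},\\[2pt]\sqrt{\pi/2}\;m\,w_e\operatorname{sgn}(t)&\text{if }e\text{ is heavy}.\end{cases}$$

In both cases $\mathbb E\psi_e(G)=0$ and $\mathbb E[G\psi_e(G)]=mw_e$. Define $\boldsymbol\zeta\in\mathbb R^E$ by (4). The first part of Lemma 4 and (6) give

$$\mathbb E[\boldsymbol C\cdot\boldsymbol\zeta]=m\sum_ew_e\,\mathbb E[C_eh_e]=\frac{md}{\sqrt{n(n-1)}}\ge\frac{md}n .\tag{8}$$

For light $e$, the arithmetic-geometric mean inequality gives $\psi_e\ge-w_e\ge-(\hat y_e+\bar y_e)/2$. For heavy $e$ we have $w_e<\hat y_e/\tau$, so that $|\psi_e|\le2\sqrt\tau\,w_e\le\hat y_e/2$ once $\tau\ge16$. Since $\zeta_e$ is an average of values of $\psi_e$,

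$$\tfrac12(\hat{\boldsymbol y}+\bar{\boldsymbol y})+\boldsymbol\zeta\ge\boldsymbol 0\quad\text{for every }\boldsymbol g.\tag{9}$$

**3. The line sums.** Fix a line $L$ with root $a$, and let $u=\hat x_a+1/n$. Then $u\ge1/n$ and $u^2\ge4\hat x_a/n$, so

$$\sum_{e\in L}w_e^2=\frac{\hat x_a}{n(n-1)}\le\frac{u^2}{2n}.$$

For large $n$, both kinds of product satisfy $\mathbb E\psi_e(G)^2\le w_e^2/p$. Therefore $\sum_{e\in L}\mathbb E\psi_e(G)^2\le u^2/(2\tau^6)$.

A light $e\in L$ has $|\psi_e|\le w_e/p\le2/(n\tau^5)$. A heavy $e\in L$ has $|\psi_e|\le2\sqrt\tau\,u/\sqrt{2n}$. For large $n$, both bounds are at most $u/\tau^3$, which is at most 1.

Apply the second part of Lemma 4 with $s=\pm\tau^3/u$. It gives $\mathbb E\exp(s\zeta(L))\le2$, and so $\Pr(|\zeta(L)|>u/\tau)\le4\exp(-\tau^2)$. Let $\mathcal B$ be the event that $|\zeta(L)|>(\hat x_{a(L)}+1/n)/\tau$ for some line $L$. Then

$$\Pr(\mathcal B)\le8n^3\exp(-\tau^2).\tag{10}$$

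**4. The feasible point.** Let $(\boldsymbol x',\boldsymbol y')$ be the point that Lemma 1 provides for $\hat{\boldsymbol x}$, and let $\gamma=2448/\tau$. Set

$$(\boldsymbol x^*,\boldsymbol y^*)=\frac1{1+\gamma}\Big[\tfrac12(\hat{\boldsymbol x},\hat{\boldsymbol y})+\tfrac12(\bar{\boldsymbol x},\bar{\boldsymbol y})+\gamma(\boldsymbol x',\boldsymbol y')+(\boldsymbol 0,\Pi\boldsymbol\zeta)\Big].$$

This point always has $\boldsymbol x^*\in X$ and satisfies the line equations. Outside $\mathcal B$, Lemmas 1 and 2 give $\gamma\boldsymbol y'+\Pi\boldsymbol\zeta-\boldsymbol\zeta\ge\boldsymbol 0$. Together with (9), this shows that $(\boldsymbol x^*,\boldsymbol y^*)\in Q$ outside $\mathcal B$.

On $\mathcal B$ we use a cruder bound. Since every $|\zeta_e|\le1$, the Euclidean length of $\Pi\boldsymbol\zeta$ is at most $n^2$, and so $y_e^*\ge-n^2$. Hence $[(\boldsymbol x^*,\boldsymbol y^*)+n^4(\bar{\boldsymbol x},\bar{\boldsymbol y})]/(1+n^4)\in Q$. Recalling that $\boldsymbol C\cdot\bar{\boldsymbol y}=0$, we obtain in all cases

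$$\boldsymbol C\cdot\boldsymbol y^*\le(1+n^4\mathbf 1_{\mathcal B})\,\Gamma(\boldsymbol C)\le\alpha\,(1+n^4\mathbf 1_{\mathcal B})\,\|\boldsymbol C\|.\tag{11}$$

**5. Taking expectations.** The only random term in $\boldsymbol y^*$ is $\Pi\boldsymbol\zeta$. We have $\mathbb E\boldsymbol C=\boldsymbol 0$, and $\boldsymbol C\cdot\Pi\boldsymbol\zeta=\boldsymbol C\cdot\boldsymbol\zeta$ because $\boldsymbol C\in R$. By (8), the left side of (11) has expectation at least $md/(n(1+\gamma))$.

By (5), (10) and $d\le n^4$, we have $n^4\,\mathbb E[\mathbf 1_{\mathcal B}\|\boldsymbol C\|]\le n^4d\sqrt{\Pr(\mathcal B)}\le1$ for large $n$. Consequently,

$$\frac{md}{n(1+\gamma)}\le\alpha\big(\sqrt{2dn\tau}+1\big).$$

Substituting (7) gives $\alpha\ge(1-O(\ln\tau/\tau))\sqrt{d/n^3}$. □

### 4.4 The Largest Solvable Dimension

**Theorem 3**

As $n\to\infty$,

$$3n^3-9n^2+10n-3\ \le\ D(n)\ \le\ \Big(3+O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big)n^3 .$$

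**Proof**

The lower bound is Theorem 1. If every member of $\mathcal U$ is solvable, then $\Gamma=\|\cdot\|$ on $V(\mathcal U)$. Theorem 2 then gives $\dim V(\mathcal U)\le n^3/(1-\epsilon_n)^2$, and (2) and (3) give the upper bound. □

**Remark 1**

The same bound holds for affine families. Suppose every instance in $\boldsymbol z_0+\mathcal U$ is solvable, and let $\boldsymbol z\in\mathcal U$. The optimal values of P and of its relaxation are continuous and positively homogeneous in the instance. Hence $\boldsymbol z=\lim_{t\to\infty}(\boldsymbol z_0+t\boldsymbol z)/t$ is solvable. Theorem 3 thus covers every sufficient condition for solvability that consists of linear equations in the costs, with or without free auxiliary variables.

**Remark 2**

Conditions involving inequalities are not limited in this way. Take $\boldsymbol c=-\boldsymbol x^\sigma$ and $\boldsymbol C=\boldsymbol 0$. The relaxation has the unique optimal solution $(\boldsymbol x^\sigma,\boldsymbol y^\sigma)$, so all nearby instances are also solvable.

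## 5 Approximate Solvability and Higher Levels

### 5.1 Families with a Bounded Gap

For a given instance, let $z_{\rm P}$ and $z_{\rm LP}$ be the optimal values of P and of its relaxation. Let $z_{\rm av}$ be the average objective value over all permutations. Following the measure of advantage over a random assignment used in [9], call the instance *$\alpha$-solvable* if

$$z_{\rm av}-z_{\rm LP}\le\alpha\,(z_{\rm av}-z_{\rm P}).$$

For $\alpha=1$ this is solvability. Let $D(n,\alpha)$ be the largest dimension of a linear family of $\alpha$-solvable instances.

**Theorem 4**

For all sufficiently large $n$ and all $1\le\alpha\le\sqrt n$,

$$\frac{\alpha^2n^3}{4000}\le D(n,\alpha)\le\Big(2+\frac{\alpha^2}{(1-\epsilon_n)^2}\Big)n^3 .$$

**Proof**

If every member of $\mathcal U$ is $\alpha$-solvable, then $\Gamma\le\alpha\|\cdot\|$ on $V(\mathcal U)$, because $z_{\rm av}=0$ there. The upper bound follows from Theorem 2, (2) and (3).

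For the lower bound, $\mathcal L$ suffices when $\alpha<4$. Otherwise, let $t$ be the largest power of 2 with $t\le\alpha^2/16$, and let $q=\lfloor n/4\rfloor$. Then $2t\le q$. Let $H$ be an orthogonal $t\times t$ matrix with entries $\pm1/\sqrt t$, and let $W=\{(\boldsymbol z,H\boldsymbol z):\boldsymbol z\in\mathbb R^t\}$. Each coordinate in either half of a vector $\boldsymbol v\in W$ is bounded in absolute value by $1/\sqrt t$ times the 1-norm of the other half. This gives a standard uncertainty inequality (compare [4]):

$$\|\boldsymbol v\|_1\ge\sqrt t\,\|\boldsymbol v\|_\infty\qquad\text{for all }\boldsymbol v\in W.\tag{12}$$

Designate $2t$ facilities as *hubs*, numbered $i=1,\dots,2t$, and $q$ other facilities as *leaves*. Label $2q$ locations $(j,\pm1)$ and another $2q$ locations $[\ell,\pm1]$, where $j,\ell\in\mathbb Z_q$. Choose an arbitrary vector $\boldsymbol v^{jk\ell}\in W$ for each $j$, each leaf $k$ and each $\ell$. Charge $\epsilon\eta\,v_i^{jk\ell}$ for placing hub $i$ at $(j+i,\epsilon)$ and leaf $k$ at $[\ell,\eta]$, and set all other costs to zero.

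These instances form a linear family of dimension $tq^3\ge(\alpha^2/32)(n/5)^3=\alpha^2n^3/4000$. Each has $z_{\rm av}=0$. For such an instance, let

$$\Delta=\max_{i,j,\beta}\sum_k\big|v_i^{jk\beta(k)}\big|,$$

where $\beta$ ranges over the bijections from the leaves to $\mathbb Z_q$.

Consider $(\boldsymbol x,\boldsymbol y)\in Q$ and a cell $a$ of a hub with $x_a>0$. For each leaf $k$ and each $\ell$, add the two variables $y_e$ pairing $a$ with leaf $k$ at $[\ell,\pm1]$, and divide by $2x_a$. The resulting $q\times q$ matrix has row and column sums at most 1, so it is dominated by a doubly stochastic matrix. The products containing $a$ therefore contribute at least $-2\Delta x_a$ to the objective. Summing over the cells of all hubs gives $z_{\rm LP}\ge-4t\Delta$.

Now let $i^*,j,\beta$ attain $\Delta$. Choose signs $\eta_k$ so that $\boldsymbol v=\sum_k\eta_k\boldsymbol v^{jk\beta(k)}\in W$ has $v_{i^*}=\Delta$. Place each leaf $k$ at $[\beta(k),\eta_k]$, and each hub $i$ at $(j+i,\epsilon_i)$, where $\epsilon_iv_i=-|v_i|$. These locations are distinct, and the other facilities may be placed arbitrarily. By (12), $z_{\rm P}\le-\|\boldsymbol v\|_1\le-\sqrt t\,\Delta$. The instance is thus $4\sqrt t$-solvable, and $4\sqrt t\le\alpha$. □

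### 5.2 Higher-Level RLT Forms

A *partial assignment* is a set of cells with distinct facilities and distinct locations. The level-$r$ relaxation [14] has a variable $y_T\ge0$ for each partial assignment $T$ with $|T|\le r+1$, and $y_\emptyset=1$. For $|T|\le r$ it requires $y_T=\sum_ay_{T\cup\{a\}}$. Here $a$ runs over the cells that extend $T$ and use a given free facility, or a given free location. Level 1 is (1). Define $\Gamma_r$ and $D_r(n)$ as we defined $\Gamma$ and $D(n)$, but with the level-$r$ relaxation.

**Lemma 5**

For fixed $r$, we have $\Gamma(\boldsymbol C)\le\big(\binom{r+2}2+o(1)\big)\Gamma_r(\boldsymbol C)$ as $n\to\infty$, uniformly over $\boldsymbol C\in R$.

**Proof**

Choose $(\boldsymbol x,\boldsymbol y)\in Q$ with $|\boldsymbol C\cdot\boldsymbol y|=\Gamma(\boldsymbol C)$. Put $s=r+1$ and $N=n-2s$, and let $\rho=N/(n-s)$ and $\rho'=(N-1)/(n-s-1)$. Let $\mu_T$ be the uniform distribution on the permutations containing $T$. Consider the signed measure

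$$\xi=\sum_ey_e\,\mu_e-(n-1)\rho\sum_ax_a\,\mu_a+n(n-1)\Big(\rho^2-\frac{\rho\rho'}2\Big)\mu_\emptyset .$$

Since $\sum_e y_e=n(n-1)/2$ and $\sum_a x_a=n$, its total mass is

$$\kappa=\frac{n(n-1)}2\big[(1-\rho)^2+\rho(\rho-\rho')\big]=\frac{s^2+s}2+o(1).$$

We first show that $\xi$ gives nonnegative mass to the set of permutations containing any fixed partial assignment $T$ of size $s$. The masses that $\xi/\kappa$ gives to partial assignments then form a feasible level-$r$ solution.

Let $J$ be the $s\times s$ block of cells on the facilities and locations of $T$, and let $O$ be the complementary $(n-s)\times(n-s)$ block. Extend $\boldsymbol y$ to ordered pairs of cells by setting $y_{aa}=x_a$, and $y_{ab}=0$ when $a\ne b$ share a facility or location. Write $x(A)$ and $y(A,A')$ for sums over sets of cells.

For each $a$, the matrix $(y_{ab})_b$ has all row and column sums equal to $x_a$. Inclusion-exclusion gives

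$$x(O)=N+x(J),\qquad y(a,O)=Nx_a+y(a,J).\tag{13}$$

Hence $y(T,O)\ge Nx(T)$. Also $y(O,O)=Nx(O)+Nx(J)+y(J,J)$. Since $y(J,J)\ge x(J)$,

$$\sum_{e\subseteq O}y_e=\frac{y(O,O)-x(O)}2\ge\frac{N(N-1)}2+Nx(J).$$

Multiply the mass that each of the three terms of $\xi$ gives to $T$ by $(n-2)!/(n-s)!$. The first becomes

$$\sum_{e\subseteq T}y_e+\frac{y(T,O)}{n-s}+\frac{\sum_{e\subseteq O}y_e}{(n-s)(n-s-1)}\ \ge\ \rho x(T)+\frac{\rho\rho'}2+\frac{\rho x(J)}{n-s}.$$

The second becomes $-\rho x(T)-\rho^2-\rho x(J)/(n-s)$, and the third becomes $\rho^2-\rho\rho'/2$. Their sum is nonnegative, as claimed.

It remains to integrate $f(\sigma)=\boldsymbol C\cdot\boldsymbol y^\sigma$ against $\xi$. For $e=\{(i,j),(k,\ell)\}$, let $e^\times=\{(i,\ell),(k,j)\}$. Apply the inclusion-exclusion of (13) to $\boldsymbol C$, whose line sums vanish, with $e$ in place of $T$. This gives $C(a,O)=C_e$ for $a\in e$, and $\sum_{e'\subseteq O}C_{e'}=C_e+C_{e^\times}$. Therefore

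$$\int f\,d\mu_e=\frac n{n-2}\,C_e+\frac{C_e+C_{e^\times}}{(n-2)(n-3)} .$$

The map $e\mapsto e^\times$ carries lines to lines, so these integrals sum to zero over every line. Each $\mu_a$ is the average of the $\mu_e$ over a line with root $a$, and $\mu_\emptyset$ is the average of the $\mu_a$. Thus $f$ integrates to zero against $\mu_a$ and $\mu_\emptyset$. With $z_e=y_{e^\times}$, we obtain

$$\int f\,d\xi=\big(1+O(1/n)\big)\,\boldsymbol C\cdot\boldsymbol y+\frac{\boldsymbol C\cdot\boldsymbol z}{(n-2)(n-3)} .$$

The vector $\boldsymbol z$ is nonnegative and has line sums at most 1. Lemma 2, applied with $\bar{\boldsymbol x}$ and $\delta=n/2$, gives $(\Pi\boldsymbol z)_e\ge-918/n$. Hence $(\bar{\boldsymbol x},\ \bar{\boldsymbol y}+\Pi\boldsymbol z/(918n))\in Q$, and so $|\boldsymbol C\cdot\boldsymbol z|\le918\,n\,\Gamma(\boldsymbol C)$. We conclude that $\kappa\,\Gamma_r(\boldsymbol C)\ge|\int f\,d\xi|\ge(1-O(1/n))\,\Gamma(\boldsymbol C)$. □

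**Theorem 5**

For every fixed $r\ge2$, as $n\to\infty$,

$$(r+2-o(1))\,n^3\le D_r(n)\le\Big(\tbinom{r+2}2^2+2+o(1)\Big)n^3 .$$

**Proof**

If level $r$ solves every member of $\mathcal U$, then $\Gamma_r=\|\cdot\|$ on $V(\mathcal U)$. Lemma 5, Theorem 2, (2) and (3) give the upper bound.

For the lower bound, add to $\mathcal L$ all costs on products that involve one of the facilities $1,\dots,r$. Given a feasible level-$r$ solution, choose an assignment $T$ of these facilities with probability $y_T$. Complete it using a Birkhoff decomposition of the matrix $(y_{T\cup\{a\}}/y_T)_a$. As in Theorem 1, this preserves the expected objective value, so level $r$ solves the family.

To bound its dimension, consider the $r(n-2-r)(n-2)(n-3)$ products $\{(i,j),(k,\ell)\}$ with $i\le r<k\le n-2$ and $j,\ell\le n-2$. For each of them, the coefficient vector of

$$(x_{ij}-x_{i,n-1}-x_{n-1,j}+x_{n-1,n-1})(x_{k\ell}-x_{kn}-x_{n\ell}+x_{nn})$$

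lies in $R$, and its support contains that product and no other from the list. The unit cost vectors of the listed products are therefore linearly independent modulo $R^\perp$. Adding their number to (2) gives the bound. □

## 6 Conclusions

The level-1 RLT solves more instances of the qap than the linearizable ones, but only a limited part of this surplus can be described by linear equations. Theorem 3 shows that a solvable linear family exceeds the dimension of the linearizable family by at most $(1+o(1))n^3$. Freeing the interactions of one facility already achieves this to leading order. Theorem 4 shows that, for $1\le\alpha\le\sqrt n$, accepting a gap factor $\alpha$ multiplies the attainable dimension by a factor of order $\alpha^2$. Theorem 5 shows that no fixed level of the hierarchy changes the order $n^3$.

The upper bounds are asymptotic, and their error terms are too large to be informative at sizes that can be solved in practice. Two questions remain open. We have not proved that the family $\mathcal S$ is exactly the largest, that is, that $D(n)=3n^3-9n^2+10n-3$ for large $n$. We have also not determined the leading constant of $D_r(n)$ for $r\ge2$, where $r+2$ is the natural candidate.
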